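# Nonlinear MMSE Multiuser Detection Based on Annealed Soft Interference Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft interference canceller is studied that stores one estimate per user and has neither a reaction term nor a linear filter. Its nonlinearity is the inverse of $m\mapsto\sigma^2\operatorname{artanh}m+(1-\eta)m$, and it is started from zero with artificial noise that is removed in finitely many steps. The serial iteration converges on every finite system with unit-energy signatures. Large system results are proved for binary data and orthogonally invariant correlation matrices with bounded spectrum. If the replica equation has no turning point on the way down to the channel noise level, the canceller converges geometrically, in any update order, to a fixed point with the replica bit error rate. If the spectrum has no phase transition at any noise level, this fixed point is asymptotically the nonlinear MMSE estimate. This covers every SNR for Gaussian spreading at loads below $\alpha_c\approx1.475$, and for every unit-mean spectrum of variance at most $1/2$. With other nonlinearities, single-user performance is approached at high SNR for loads up to slightly more than two. The performance results also hold for binary spreading, with cyclic or parallel updates, when the number of stages grows after the large system limit.

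## 1 Introduction

The individually optimal detector for code-division multiple-access (CDMA) takes the sign of the conditional mean of each bit. This nonlinear MMSE (NMMSE) estimate is a sum of exponentially many terms [2]. Soft interference cancellation is its simplest substitute: the estimated interference is subtracted, a scalar nonlinearity is applied, and the step is repeated.

Tan and Rasmussen [1] obtained such a canceller by simplifying the probabilistic data association detector:

$$m_k\leftarrow\tanh\frac{y_k-\sum_{j\ne k}R_{kj}m_j}{\sigma^2+\alpha(1-\|\mathbf m\|^2/K)}.\tag{1}$$

Serial updating converged in all their trials, whereas parallel updating needed a weighting factor. Their heuristic equilibrium conditions agree with Tanaka's equations for the optimal detector [3] once a reaction term is dropped. This raises the question of whether a canceller of this form can provably converge and be exactly optimal in large systems.

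Later optimal algorithms have a different form. Belief propagation and approximate message passing (AMP) carry a reaction term from the previous stage [4, 5]. Orthogonally invariant channels are handled with an MMSE filter [6, 7] or a memory of all earlier stages [8]. For plain cancellers and related serial dynamics, the available descriptions cover finitely many stages and do not identify the limit [9, 10].

Serial cancellation can also be viewed as coordinate descent [11]. Convex objectives are well understood [12], but in general they do not give the Bayes error [13]. The appropriate nonconvex objective comes from the Thouless–Anderson–Palmer (TAP) equations [14]. The closest earlier result is by Celentano, Fan, Lin and Mei [15]. For i.i.d. Gaussian matrices, they prove local convexity of the TAP free energy, and convergence of a descent method that is *initialized by AMP*. This approach relies on a Gaussian comparison inequality [16]. For orthogonally invariant matrices, the TAP equations were proved at high temperature in [17].

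In this paper, plain cancellation from the zero vector is shown to attain the NMMSE estimate on every orthogonally invariant channel without a phase transition, in the sense of Section 3. The main step is a criterion, for a general nonlinearity and a general spectrum, under which the objective is strongly convex on a ball of radius proportional to $\sqrt K$. A canceller can follow any continuous path of equilibria that meet this criterion, starting from a convex objective. The freedom to choose the path also gives a high-SNR result for spectra that do have a transition.

Several ingredients are borrowed. The final nonlinearity is a rearrangement of the TAP equations, and related penalties appear in [18]. Deforming a convex problem gradually is an old idea [19], studied heuristically for random matrices in [20]. The use of an auxiliary iteration to construct fixed points follows [12, 21]. The area argument for optimality is that of Montanari and Tse [22].

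Section 2 gives the system model and Section 3 the replica equation. The detector and the main theorems are in Section 4, and the large system analysis is in Section 5. Optimality is proved in Section 6, high loads are treated in Section 7, and Section 8 concludes.

## 2 System Model

A synchronous system with $K$ users and processing gain $N$ is described by

$$\mathbf r=\mathbf S\mathbf d+\sigma\mathbf n,\qquad \mathbf y=\mathbf S^\top\mathbf r,\qquad \mathbf R=\mathbf S^\top\mathbf S,\qquad\mathbf B=\mathbf R-\mathbf I.\tag{2}$$

Here $\sigma>0$, $\mathbf d$ is uniform on $\{\pm1\}^K$, $\mathbf n$ is standard Gaussian, and $\mathbf S,\mathbf d,\mathbf n$ are independent. The abbreviation w.h.p. means with probability tending to one as $K\to\infty$. Two models are considered.

**Invariant model.** $\mathbf R=\mathbf O^\top\boldsymbol\Lambda\mathbf O$, where $\mathbf O$ is Haar orthogonal and independent of the diagonal matrix $\boldsymbol\Lambda$. The empirical eigenvalue law converges in probability to the law of a bounded, nonconstant variable $\lambda\ge0$ with $\mathsf E\lambda=1$. The norm $\|\mathbf R\|$ is bounded by a constant w.h.p., and $\mathsf E\|\mathbf R\|^2$ is bounded. Gaussian spreading with $K/N\to\alpha$ is an example, with $\lambda$ following the Marchenko–Pastur law.

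**Binary model.** The entries of $\mathbf S$ are independent and uniform on $\{\pm N^{-1/2}\}$, and $K/N\to\alpha$. Again $\lambda$ follows the Marchenko–Pastur law.

Let $\nu=\Pr(\lambda>0)$. Each $\varphi\in(0,\nu)$ determines a number $c>0$, and then $v_2,\chi,\eta$, through

$$\mathsf E\frac{\lambda}{\lambda+c}=\varphi,\qquad v_2=\frac1{\lambda+c},\qquad\chi=\mathsf Ev_2,\qquad\eta=\frac1\chi-c.\tag{3}$$

Thus $\varphi=\eta\chi$ and $1-\varphi=c\chi$. Jensen's inequality gives $0<\eta\le1$.

For an ordering of the users, let $\mathbf B_<$ be the strictly lower triangle of $\mathbf B$. Halve the ordered list repeatedly, and write $\mathbf B_<=\sum_{j\ge1}\mathbf B_j$, where $\mathbf B_j$ joins the users that are separated at the $j$th halving.

**Lemma 1.** *In either model, w.h.p., $\max_k|B_{kk}|=o(1)$ and $\|\mathbf B_j\|\le C\sqrt{j2^{-j}}$ for all $j$ and all orderings. In particular, $\|\mathbf B_<\|$ is bounded uniformly over orderings.*

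*Proof.* Put $\bar\lambda=\operatorname{tr}\mathbf R/K$. For a fixed unit vector $\mathbf x$, the form $\mathbf x^\top\mathbf R\mathbf x$ deviates from $\bar\lambda$ by more than $t$ with probability at most $2e^{-K\min(t,t^2)/C}$. This follows from concentration on the sphere, given a bounded $\boldsymbol\Lambda$, or from Bernstein's inequality. A net and a union bound over supports show that every principal submatrix of $\mathbf R-\bar\lambda\mathbf I$ of size $i$ has norm at most $C\sqrt{(i/K)\log(eK/i)}$. Finally, $\mathbf B_j$ consists of off-diagonal blocks of disjoint principal submatrices of size $O(2^{-j}K)$. ∎

## 3 Nonlinear MMSE Estimation

Let $Z$ be standard Gaussian and $\mathsf Q(x)=\Pr(Z>x)$. For a single user at SNR $\gamma$, the NMMSE estimate is $\tanh(\gamma d+\sqrt\gamma Z)$. Its conditional variance is $v_\gamma=\operatorname{sech}^2(\gamma d+\sqrt\gamma Z)$. The MMSE $\mathcal E(\gamma)=\mathsf Ev_\gamma$ has derivative $-\mathsf Ev_\gamma^2$ [23], and

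$$\gamma\mathcal E(\gamma)\le\tfrac12,\qquad\mathcal E(\gamma)\le e^{-\gamma/2},\qquad\gamma^2\mathsf Ev_\gamma^2\le\sqrt{\pi/8}\,\gamma^{3/2}e^{-\gamma/2}<0.73.\tag{4}$$

The first bound is obtained by clipping $d+Z/\sqrt\gamma$ to $[-1,1]$. The others follow from $\mathsf Ev_\gamma^j=e^{-\gamma/2}\,\mathsf E\operatorname{sech}^{2j-1}(\sqrt\gamma Z)$ and $\int\operatorname{sech}^3=\pi/2$.

Whenever $\gamma\mathcal E(\gamma)<\nu$, take $\varphi=\gamma\mathcal E(\gamma)$ in (3) and define

$$\tau(\gamma)=\frac\eta\gamma=\frac{\mathcal E(\gamma)}\chi,\qquad \varrho(\gamma)=\frac{\mathsf Ev_\gamma^2}{\mathcal E(\gamma)^2}\Big(1-\frac{\chi^2}{\mathsf Ev_2^2}\Big).\tag{5}$$

The replica equation [3, 24] is $\tau(\gamma)=\sigma^2$, and $\eta$ is then the multiuser efficiency. The function $\tau$ tends to infinity as $\gamma\to0$. It tends to zero as $\gamma\to\infty$ or $\gamma\mathcal E(\gamma)\uparrow\nu$. Hence there is a smallest solution $\gamma_*$, and $\tau$ is defined and exceeds $\sigma^2$ on $(0,\gamma_*)$.

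**Definition.** The noise level $\sigma^2$ is *regular* if $\varrho<1$ on $(0,\gamma_*]$. The spectrum is *transition-free* if $\gamma\mathcal E(\gamma)<\nu$ and $\varrho(\gamma)<1$ for every $\gamma>0$.

To interpret this, put $\beta=1/\tau$, so that $\gamma=\beta\eta$ and $\chi=\beta\mathcal E(\gamma)$. Differentiation gives

$$\frac{d\eta}{d\chi}=\frac1{\mathsf Ev_2^2}-\frac1{\chi^2},\qquad(1-\varrho)\,d\gamma=\frac{d\varphi}{d\chi}\,d\beta,\qquad\frac{d\varphi}{d\chi}>0.\tag{6}$$

Regularity therefore means that $\tau'<0$ up to $\gamma_*$.

**Example 1.** For the Marchenko–Pastur law, $\eta=1/(1+\alpha\chi)$. The replica equation becomes Tanaka's equation $1/\gamma=\sigma^2+\alpha\mathcal E(\gamma)$, and $\varrho=\alpha\gamma^2\mathsf Ev_\gamma^2$. This spectrum is transition-free when

$$\alpha<\alpha_c=1/\max_\gamma\gamma^2\mathsf Ev_\gamma^2.$$

Indeed, integrating $\varrho<1$ also gives $\gamma\mathcal E(\gamma)<1/\alpha$. By (4), $\alpha_c>1.36$. Its numerical value, which is not used below, is about $1.475$.

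**Example 2.** Every spectrum with $\operatorname{Var}\lambda\le1/2$ is transition-free. This includes randomly rotated Welch-bound-equality spreading with $1<\alpha\le3/2$.

To see this, note that $\nu\ge1/\mathsf E\lambda^2\ge2/3$. Put $t=\lambda/(\lambda+c)$. The function $t/\varphi-\lambda$ has mean zero and changes sign once, from positive to negative. Multiplying it by the increasing function $t/\varphi+\lambda$ and averaging gives $\operatorname{Var}t\le\varphi^2\operatorname{Var}\lambda$. By (4),

$$\Big(\frac{\mathsf Ev_\gamma^2}{\mathcal E^2}-1\Big)\Big(\frac{\mathsf Ev_2^2}{\chi^2}-1\Big)\le\frac{0.73-\varphi^2}{(1-\varphi)^2}\operatorname{Var}\lambda\le0.96.$$

This product is below one exactly when $\varrho<1$.

## 4 Annealed Soft Interference Cancellation

An analytic bijection $f:\mathbb R\to(-1,1)$ is *admissible* if, for some $L\ge3$,

$$0<f'\le L,\qquad|f''|\le Lf',\qquad|f^{-1}(m)|\le L\log\frac L{1-|m|}.\tag{7}$$

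Given $f$ and $\eta\in(0,1]$, define $J$ and the nonlinearity $g$ by

$$J'(m)=g^{-1}(m)=\eta f^{-1}(m)+(1-\eta)m,\qquad J(0)=0.\tag{8}$$

Then $J''\ge1/L$, and $J$ is continuous on $[-1,1]$. For a working noise level $\tau\ge\sigma^2$, put

$$\hat{\mathbf y}=\mathbf y+\sqrt{\tau-\sigma^2}\,\mathbf S^\top\mathbf n'+\eta\mathbf b.$$

The standard Gaussian vector $\mathbf n'$ is drawn once by the receiver. The vector $\mathbf b$ carries prior information and is zero except in Section 6.2.

A *serial stage* applies

$$m_k\leftarrow g\big(\hat y_k-(\mathbf B\mathbf m)_k\big)\tag{9}$$

once to every user. If $R_{kk}=1$, then $(\mathbf B\mathbf m)_k$ is the interference estimate in (1). A *parallel stage* with weighting factor $\omega$ is

$$\mathbf m\leftarrow\omega\mathbf m+(1-\omega)\,g(\hat{\mathbf y}-\mathbf B\mathbf m).\tag{10}$$

The main choice is $f(x)=\tanh(\gamma x)$ with $\tau=\tau(\gamma)$ and $\eta=\gamma\tau$, which gives

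$$g^{-1}(m)=\tau\operatorname{artanh}m+(1-\eta)m.\tag{11}$$

A *schedule* is a finite list of settings $(f,\eta,\tau,\mathbf b)$. The canceller starts at $\mathbf m=\mathbf 0$ and runs a prescribed number of stages with each setting. The last setting has $\tau=\sigma^2$ and is kept indefinitely. The estimate after $t$ stages with the last setting is denoted by $\mathbf m^t$.

The fixed points of (9) and (10) are the stationary points of

$$F(\mathbf m)=\tfrac12\mathbf m^\top\mathbf B\mathbf m-\hat{\mathbf y}^\top\mathbf m+\sum_kJ(m_k).$$

This objective is nonconvex in general. Its increments are

$$F(\mathbf m+\mathbf x)-F(\mathbf m)=G(\mathbf x)+\tfrac12\mathbf x^\top\mathbf B\mathbf x,\tag{12}$$

where $G(\mathbf x)=\mathbf x^\top(\mathbf B\mathbf m-\hat{\mathbf y})+\sum_k[J(m_k+x_k)-J(m_k)]$ is separable and $1/L$-strongly convex. Update (9) minimizes $G$ in one coordinate. If $\max_k|B_{kk}|\le1/(2L)$, no update increases $F$, and a serial stage $\mathbf m\to\mathbf m'$ satisfies

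$$F(\mathbf m)-F(\mathbf m')\ge\frac{\|\mathbf m'-\mathbf m\|^2}{4L},\qquad\nabla F(\mathbf m')=(\mathbf B-\mathbf B_<)(\mathbf m'-\mathbf m).\tag{13}$$

**Proposition 1.** *For every finite system with $R_{kk}=1$, every received signal and every sequence of orderings, the serial iteration converges to a fixed point.*

*Proof.* The arguments of $g$ are bounded, so the iterates stay in a compact subset of $(-1,1)^K$, on which $F$ is analytic. For an analytic function, a bounded sequence converges to a stationary point if each decrease is at least a constant times the squared step, and each new gradient is at most a constant times the step [25, Theorem 2.9]. Both conditions follow from (13). ∎

The main results follow. All schedules and constants in them are independent of $K$.

**Theorem 1.** *In the invariant model, let $\sigma^2$ be regular. There are a schedule of nonlinearities (11) and constants $C,c_0>0$ with the following property. W.h.p. there is a fixed point $\mathbf m^*$ such that*

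$$\|\mathbf m^t-\mathbf m^*\|^2\le CKe^{-c_0t}\quad\text{for all }t\ge0\tag{14}$$

*and for all serial orderings, which may depend on the data and change between stages. The empirical law of $d_km_k^*$ converges in probability to the law of $\tanh(\gamma_*+\sqrt{\gamma_*}Z)$. In particular, the bit error rate (BER) tends to $\mathsf Q(\sqrt{\gamma_*})$. The same holds for (10), for every fixed $\omega<1$ sufficiently close to one.*

**Theorem 2.** *In the invariant model, if the spectrum is transition-free, then for every $\sigma>0$*

$$\frac1K\big\|\mathbf m^*-\mathsf E[\mathbf d\mid\mathbf r,\mathbf S]\big\|^2\to0\quad\text{in probability},$$

*and $\mathsf Q(\sqrt{\gamma_*})$ is the limiting BER of the individually optimal detector.*

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that the following holds in the invariant model whenever $\nu>1/2-\epsilon_0$. For all $\sigma$ below a threshold depending on the spectrum, the conclusions of Theorem 1 hold for a schedule of nonlinearities (8), with $\gamma_*$ replaced by a solution $\gamma$ of the replica equation. This solution satisfies $\mathsf Q(\sqrt\gamma)/\mathsf Q(1/\sigma)\to1$ as $\sigma\to0$.*

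For Gaussian spreading, Theorem 3 includes loads slightly above two. At such loads the box-constrained detector fails even without noise [26].

**Theorem 4.** *In the binary model, use the ordering $1,\dots,K$ or the parallel iteration. The conclusions of Theorems 1–3 on the empirical law, the BER and the NMMSE estimate hold for $\mathbf m^t$, under the same conditions on the Marchenko–Pastur law, in the limit $K\to\infty$ followed by $t\to\infty$.*

## 5 Large System Performance Analysis

### 5.1 Equilibrium Conditions

Fix an admissible $f$ and a variance $s>0$. The pairs $(d_k,b_k)$ are assumed to be i.i.d. copies of a sub-Gaussian pair $(d,b)$, independent of $\mathbf S,\mathbf n,\mathbf n'$. When several settings are used, this is assumed jointly for their prior terms.

With $p\sim\mathcal N(0,s)$ independent of $(d,b)$, put

$$m=f(d+p+b),\quad u=m-d,\quad\varphi=\mathsf Ef',\quad q=u-\varphi p,\quad v_1=f'/\eta.\tag{15}$$

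Here $f'$ is evaluated at $d+p+b$. It is required that $\varphi<\nu$, and $c,\chi,\eta$ are given by (3). Thus $\mathsf Ev_1=\mathsf Ev_2=\chi$.

Let $\tilde q\sim\mathcal N(0,\mathsf Eq^2)$, $\xi\sim\mathcal N(0,\tau)$ and $\lambda$ be independent, and put

$$\tilde u=v_2\big(\tilde q/\chi+\sqrt\lambda\,\xi\big),\qquad\tilde p=(\tilde u-\tilde q)/\varphi.\tag{16}$$

The triple $(f,s,b)$ is an *equilibrium* at noise level $\tau>0$ if $\mathsf E\tilde p^2=s$, that is,

$$\varphi^2s=\Big(\frac{\mathsf Ev_2^2}{\chi^2}-1\Big)\mathsf Eq^2+\tau\,\mathsf E[\lambda v_2^2].\tag{17}$$

Gaussian integration by parts gives $\mathsf Epq=0$, and (16) gives $\mathsf E\tilde p\tilde q=0$. The map $p\mapsto\tilde p$, $q\mapsto\tilde q$ is therefore an isometry between two planes in $L^2$. In corresponding orthonormal bases, let $\Gamma_1$ and $\Gamma_2$ be the $2\times2$ matrices of the forms $\mathsf E[v_1x^2]$ and $\mathsf E[v_2\tilde x^2]$. The equilibrium is *stable* if

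$$\frac1{\mathsf Ev_1^2}+\frac1{\mathsf Ev_2^2}>\frac1{\chi^2},\tag{S1}$$

$$\Gamma_1^{-1}+\Gamma_2^{-1}\succ\frac1\chi I.\tag{S2}$$

Condition (S1) is the de Almeida–Thouless condition. It is equivalent to

$$\vartheta:=(\mathsf Ev_1^2/\chi^2-1)(\mathsf Ev_2^2/\chi^2-1)<1.$$

A *stable path* is a family of stable equilibria, indexed by $\theta\in[0,1]$, with $\tau_\theta\ge\sigma^2$ and a common constant $L$. The quantities $f_\theta(x)$ and $s_\theta$ must be continuous in $\theta$, and $b_\theta$ must be continuous in $L^2$. By (7), all the scalars and matrices above are then continuous in $\theta$.

**Theorem 5.** *Suppose a stable path has $\sup f_0'<1$ and $\tau_1=\sigma^2$. In the invariant model, there is a schedule along the path for which (14) holds w.h.p., for all serial orderings. The same is true of (10) for fixed $\omega<1$ close to one. With the variables of the final equilibrium, the empirical law of $(d_k,m_k^*)$ converges to that of $(d,m)$, and*

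$$\|\mathbf S(\mathbf m^*-\mathbf d)\|^2/K\to\mathsf E[\lambda\tilde u^2],$$

*both in probability. In the binary model these two limits hold for $\mathbf m^t$, in the sense of Theorem 4.*

The rest of this section proves Theorem 5. The invariant model is assumed until Section 5.6.

### 5.2 An Auxiliary Iteration

Write $\hat{\mathbf y}=\mathbf R\mathbf d+\mathbf O^\top\boldsymbol\Lambda^{1/2}\boldsymbol\xi+\eta\mathbf b$, where $\boldsymbol\xi=\sigma\boldsymbol\xi'+\sqrt{\tau-\sigma^2}\,\boldsymbol\xi''$. The standard Gaussian vectors $\boldsymbol\xi',\boldsymbol\xi''$ are independent of each other and of $\mathbf O,\boldsymbol\Lambda,\mathbf d,\mathbf b$.

Starting from an independent vector $\mathbf p_0\sim\mathcal N(\mathbf 0,s\mathbf I)$, define

$$\begin{aligned}
\mathbf x_t&=f(\mathbf d+\mathbf p_t+\mathbf b),\qquad\mathbf q_t=\mathbf x_t-\mathbf d-\varphi\mathbf p_t,\qquad\tilde{\mathbf q}_t=\mathbf O\mathbf q_t,\\
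\varphi\tilde{\mathbf p}_{t+1}&=(\boldsymbol\Lambda+c\mathbf I)^{-1}\big(\tilde{\mathbf q}_t/\chi+\boldsymbol\Lambda^{1/2}\boldsymbol\xi\big)-\tilde{\mathbf q}_t,\qquad\mathbf p_{t+1}=\mathbf O^\top\tilde{\mathbf p}_{t+1}.
\end{aligned}$$

This is vector AMP [6, 7] with constant parameters. It uses $\mathbf d$ and serves only as a proof device. Substitution, with $\eta+c=1/\chi$, gives

$$\nabla F(\mathbf x_t)=-\varphi(\mathbf R+c\mathbf I)(\mathbf p_{t+1}-\mathbf p_t).\tag{18}$$

**Lemma 2.** *Fix $T$. The empirical laws of the rows of $(\mathbf d,\mathbf b,\mathbf p_0,\dots,\mathbf p_T)$ and of $(\operatorname{diag}\boldsymbol\Lambda,\boldsymbol\xi,\tilde{\mathbf q}_0,\dots,\tilde{\mathbf q}_T)$ converge in probability, together with their second moments. In the limit:*

- *$(p_t)$ is a nondegenerate centered Gaussian vector, independent of $(d,b)$, with variances $s$;*
- *$(\tilde q_t)$ is a nondegenerate centered Gaussian vector, independent of $(\lambda,\xi)$;*
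- *$\mathsf Ep_iq_j=0$ for all $i,j$.*

*Given these vectors, $\mathbf O$ is Haar distributed subject to its values on $U=\operatorname{span}(\mathbf p_1,\dots,\mathbf p_T,\mathbf q_0,\dots,\mathbf q_T)$. The limits hold jointly for two equilibria run from independent initial vectors.*

*Proof.* This is the conditioning induction of [6, 7]. Each input to $\mathbf O$ or $\mathbf O^\top$ is determined by the past, so $\mathbf O$ remains Haar subject to the images already revealed.

A new input is asymptotically orthogonal to all earlier outputs on its own side. For $\mathbf q_t$ this follows from $\mathsf E(f'-\varphi)=0$ and Gaussian integration by parts. For $\tilde{\mathbf p}_t$ it follows from $\mathsf E(v_2/\chi-1)=0$. Up to an error of norm $o(\sqrt K)$, its image is therefore a fixed linear combination of the images of earlier inputs on that side, plus a fresh Gaussian vector. The row maps are Lipschitz in the iterates, and (17) preserves the variance $s$.

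Nondegeneracy also follows by induction. Each $q_t$ is a nonconstant function of its own coordinate $p_t$, so the $q_t$ are linearly independent. The $\tilde p_t$ are then linearly independent because $\operatorname{Var}v_2>0$. The argument is unchanged when two runs are interleaved. ∎

For jointly Gaussian, centered $p,p'$ of equal variance, the Hermite expansion gives

$$\mathsf E(\psi(p)-\psi(p'))^2\le\mathsf E\psi'(p)^2\;\mathsf E(p-p')^2.$$

Apply this, given $(d,b)$, to the map $p\mapsto q$, and then use (16). The limiting variables satisfy

$$\|p_{t+1}-p_t\|_2\le\sqrt\vartheta\,\|p_t-p_{t-1}\|_2.\tag{19}$$

Thus the iterates are Cauchy, and by (18), w.h.p. $\|\nabla F(\mathbf x_T)\|\le C\vartheta^{T/2}\sqrt K$.

For runs at two points $\theta,\theta'$ of a stable path, let $\Delta_t=\|p_t/\sqrt s-p_t'/\sqrt{s'}\|_2$. The same argument and the triangle inequality give $\Delta_{t+1}\le\sqrt\vartheta\,\Delta_t+o(1)$, where $o(1)$ tends to zero with $|\theta-\theta'|$, uniformly in $t$ and $\theta$. Hence

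$$\limsup_{t\to\infty}\ \lim_{K\to\infty}\|\mathbf x_t-\mathbf x_t'\|^2/K\to0\quad\text{uniformly as }|\theta-\theta'|\to0.\tag{20}$$

### 5.3 An Eigenvalue Bound

For a positive definite $\mathbf M$ and a subspace $U$, let $\mathbf M[U]$ be the inverse of the compression of $\mathbf M^{-1}$ to $U$, extended by zero on $U^\perp$. For $\mathbf z\in U$,

$$\mathbf z^\top\mathbf M[U]\mathbf z=\min\{\mathbf x^\top\mathbf M\mathbf x:\ \mathbf P_U\mathbf x=\mathbf z\}.$$

It follows that

$$\mathbf M\succeq\mathbf M[U]\succeq\mathbf M[U']\qquad\text{for }U'\subset U.\tag{21}$$

**Lemma 3.** *Fix positive constants $\epsilon,\chi_0,C_1,C_2,D$. Let $\mathbf O$ be Haar distributed subject to prescribed values on a subspace $U$ of dimension at most $D$. Suppose that deterministic matrices $\mathbf M_1,\mathbf M_2$ have spectra in $[1/C_1,C_1]$, that $\|\mathbf M_2\|\le C_2$, and that*

$$\operatorname{tr}\mathbf M_i^{-1}\le\chi_0K,\qquad\mathbf M_1[U]+\mathbf O^\top\mathbf M_2[\mathbf OU]\mathbf O\succeq\mathbf P_U/\chi_0.$$

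*Then, for all $K$ above a threshold depending only on the constants,*

$$\Pr\{\lambda_{\min}(\mathbf M_1+\mathbf O^\top\mathbf M_2\mathbf O)<1/\chi_0-\epsilon\}\le e^{-c_1K}.$$

*The exponent $c_1>0$ depends only on $\epsilon$ and $C_2$.*

*Proof. Step 1: free operators.* Let $a_1,a_2$ be free, positive and invertible, with normalized traces of their inverses at most $\chi_0$. The following bound is of the type in [27]. The free product Hilbert space factors as $L^2(a_i)\otimes H_i$, with $a_i$ acting on the first factor. Here $H_i$ is spanned by the vacuum and the reduced words that do not begin in the $i$th algebra. Cauchy–Schwarz in the first factor gives $a_i\succeq P_i/\chi_0$, where $P_i$ projects onto $1\otimes H_i$. Every reduced word lies in $H_1$ or $H_2$. Hence $P_1+P_2\succeq1$ and $a_1+a_2\succeq1/\chi_0$.

*Step 2: the case $U=\{0\}$.* The strong asymptotic freeness theorem of Fan, Sun and Wang [28] is used. It states that the spectrum of a fixed self-adjoint polynomial in a GOE matrix and bounded deterministic matrices lies, eventually almost surely, within any fixed distance of the spectrum obtained by replacing the GOE matrix by a free semicircular element.

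Take any sequence of pairs satisfying the hypotheses, and pass to a subsequence along which the spectral law of $\mathbf M_2$ converges. Take $\mathbf M_2$ diagonal with increasing entries. Realize a GOE matrix as $\mathbf X=\mathbf O^\top\operatorname{diag}(x_i)\mathbf O$, with increasing $x_i$.

Shift the limiting quantile function of $\mathbf M_2$ slightly to the right, using the value $1/C_1$ on the initial interval, and approximate it from below. For any $\delta>0$, this gives a polynomial $\pi$, positive on $[-3,3]$, such that $\pi(x_i)\le(\mathbf M_2)_{ii}$ for all $i$ w.h.p., and the semicircle average of $1/\pi$ is at most $\chi_0+\delta$. Then $\mathbf O^\top\mathbf M_2\mathbf O\succeq\pi(\mathbf X)$. Step 1 and the cited theorem show that the smallest eigenvalue is at least $1/\chi_0-o(1)$ in probability.

Since the sequence was arbitrary, the median exceeds $1/\chi_0-\epsilon/2$ uniformly for large $K$. The smallest eigenvalue is $2C_2$-Lipschitz in $\mathbf O$, so concentration on the special orthogonal group [29] gives the exponential bound. Both components of the orthogonal group give the same law, because $\mathbf M_2$ commutes with a reflection.

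*Step 3: general $U$.* Put $U_1=U$, $U_2=\mathbf OU$ and $\mathbf N_i=\mathbf M_i-(1-\delta)\mathbf M_i[U_i]$, where $\delta=\min(1/2,\epsilon\chi_0)$. By (21), $\delta\mathbf M_i\preceq\mathbf N_i\preceq\mathbf M_i$, and

$$\mathbf M_1+\mathbf O^\top\mathbf M_2\mathbf O\succeq\frac{1-\delta}{\chi_0}\mathbf P_U+\mathbf N_1[U_1^\perp]+\mathbf O^\top\mathbf N_2[U_2^\perp]\mathbf O.$$

The perturbations have rank at most $D$, so $\operatorname{tr}\mathbf N_i^{-1}\le\chi_0K+O(1)$. The restriction of $\mathbf O$ to $U_1^\perp$ is a Haar isometry onto $U_2^\perp$. Step 2 applies to the last two terms, with $\epsilon/2$ and a slightly larger $\chi_0$. ∎

### 5.4 Local Convexity

**Proposition 2.** *For each stable equilibrium there are $r_0,\kappa>0$ such that, w.h.p., $F$ has a stationary point $\mathbf m^*$ and*

$$\nabla^2F(\mathbf x)\succeq\kappa\mathbf I\quad\text{for all }\mathbf x\in(-1,1)^K\text{ with }\|\mathbf x-\mathbf m^*\|\le r_0\sqrt K.$$

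*Moreover, $\|\mathbf m^*-\mathbf x_T\|/\sqrt K\to0$ in probability as $K\to\infty$ and then $T\to\infty$. The constants are uniform along a stable path.*

*Proof.* Regard $v_1$ as the function $v_1(x)=f'(f^{-1}(x))/\eta$ on $(-1,1)$. By (7), it is bounded and Lipschitz.

*Step 1: creating a margin.* For a small $\delta>0$, put

$$\delta_i=\delta/\mathsf Ev_i^2,\qquad w_i=(1/v_i-\delta_i)^{-1},\qquad\chi'=\max_i\mathsf Ew_i=\chi+\delta+O(\delta^2).$$

With $\mathbf M_2=\boldsymbol\Lambda+(c-\delta_2)\mathbf I$,

$$\nabla^2F(\mathbf x)=\operatorname{diag}\big(1/w_1(x_k)\big)+\mathbf O^\top\mathbf M_2\mathbf O+(\delta_1+\delta_2-1/\chi)\mathbf I.\tag{22}$$

By (S1), for small $\delta$,

$$3\kappa:=\frac1{\chi'}+\delta_1+\delta_2-\frac1\chi=\delta\Big(\frac1{\mathsf Ev_1^2}+\frac1{\mathsf Ev_2^2}-\frac1{\chi^2}\Big)+O(\delta^2)>0.$$

Let $\Gamma_i'$ be defined like $\Gamma_i$, with $w_i$ in place of $v_i$. By (S2), $\delta$ can be fixed so that also

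$$(\Gamma_1')^{-1}+(\Gamma_2')^{-1}\succeq I/\chi'.\tag{23}$$

*Step 2: reducing the ball to finitely many matrices.* Suppose that $\|\mathbf x-\mathbf x_T\|^2\le\epsilon^3K$. The set $A$ of coordinates that differ by more than $\epsilon$ has size at most $\epsilon K$, and

$$\operatorname{diag}w_1(x_k)\preceq\mathbf V_A:=\operatorname{diag}\big(w_1(x_{T,k})+C\epsilon+C\mathbf 1_{k\in A}\big).$$

It is enough to bound (22) with $\mathbf M_1=\mathbf V_A^{-1}$ as its first term, for all such sets $A$.

*Step 3: the revealed subspace.* Let $U$ be as in Lemma 2, and let $U_0=\operatorname{span}(\mathbf p_T,\mathbf q_T)$. Let $U_p$ be the orthogonal complement of $\mathbf p_T$ in $\operatorname{span}(\mathbf p_1,\dots,\mathbf p_T)$. Let $U_q$ be the orthogonal complement of $\mathbf q_T$ in $\operatorname{span}(\mathbf q_0,\dots,\mathbf q_T)$. These three spaces span $U$ and become mutually orthogonal as $K\to\infty$.

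In the limit, the elements of $U_p$ are centered Gaussians independent of $(d,b,p_T)$. The compression of $\operatorname{diag}w_1(x_{T,k})$ to $U_0+U_p$ therefore tends to

$$\Gamma_1'\oplus(\mathsf Ew_1)I.\tag{24}$$

A unit vector $\mathbf z$ in this space, scaled by $\sqrt K$, has as its limiting law a Gaussian plus a multiple of $q$. The fourth moment of that law is bounded independently of $T$. For fixed $T$, the convergence in Lemma 2 is uniform over these unit vectors. Truncating the scaled entries at $\epsilon^{-1/4}$ gives

$$\sum_{k\in A}z_k^2\le C\sqrt\epsilon+o(1)\quad\text{for all such }\mathbf z\text{ and all }|A|\le\epsilon K.$$

Thus replacing the diagonal matrix by $\mathbf V_A$ changes (24) by $O(\sqrt\epsilon)$ in norm, with a constant independent of $A$ and $T$.

Similarly, the limiting elements of $\mathbf OU_q$ are centered Gaussians independent of $(\lambda,\xi,\tilde q_T)$. The variable $\tilde p_{T+1}$ is a function of this triple, and $\|\tilde p_T-\tilde p_{T+1}\|_2=O(\vartheta^{T/2})$ by (19). The compression of $\mathbf M_2^{-1}$ to $\mathbf O(U_0+U_q)$ therefore tends to

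$$\Gamma_2'\oplus(\mathsf Ew_2)I+O(\vartheta^{T/2}),\tag{25}$$

with the error measured in operator norm.

Invert (24) and (25), add them, and use (21). The block on $U_0$ is controlled by (23), the block on $U_p$ by (24), and the block on $U_q$ by (25). Also, $\operatorname{tr}\mathbf M_i^{-1}/K\le\chi'+O(\epsilon)+o(1)$. For all small $\epsilon$ and large $T$, the hypotheses of Lemma 3 therefore hold w.h.p., simultaneously for all $A$, with $1/\chi_0=1/\chi'-\kappa$.

*Step 4: the union bound.* Condition on the vectors in Lemma 2 and apply Lemma 3 with tolerance $\kappa$. Its exponent $c_1$ depends on neither $\epsilon$ nor $T$. There are at most $\exp(K\epsilon\log(e/\epsilon))$ sets $A$. Fix $\epsilon$ so small that $\epsilon\log(e/\epsilon)<c_1$. Then (22) gives, w.h.p., $\nabla^2F\succeq\kappa\mathbf I$ within distance $\epsilon^{3/2}\sqrt K$ of $\mathbf x_T$.

Minimize $F$ over the intersection of this ball with $[-1,1]^K$. The minimizer $\mathbf m^*$ is within $2\|\nabla F(\mathbf x_T)\|/\kappa$ of $\mathbf x_T$. For large $T$ this is less than half the radius. The minimizer is not on a face of the cube, since $J'$ diverges there. It is thus stationary, and $r_0=\epsilon^{3/2}/2$ can be used.

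By (19), each later iterate lies in the same ball w.h.p. Strong convexity and (18) give the stated limit. All choices depend only on $L$ and on quantities that are continuous along a stable path, which proves uniformity. ∎

The two limits in Theorem 5 now follow for $\mathbf m^*$. The first is immediate from Lemma 2. For the second, use $\mathbf O(\mathbf x_T-\mathbf d)=\tilde{\mathbf q}_T+\varphi\tilde{\mathbf p}_T$ and (19).

### 5.5 Following the Path

Assume without loss of generality that $\kappa\le1$. Let $X(\mathbf m)=F(\mathbf m)-F(\mathbf m^*)$. In the ball of Proposition 2,

$$\frac\kappa2\|\mathbf m-\mathbf m^*\|^2\le X(\mathbf m)\le\frac{\|\nabla F(\mathbf m)\|^2}{2\kappa}.\tag{26}$$

Call a point *captured* if it lies in this ball and $X\le\kappa r_0^2K/8$. By (26), it then lies within half the radius.

A serial update moves the estimate by at most $2$ and does not increase $F$. For large $K$, a captured point therefore stays captured. Lemma 1, (13) and (26) give $X(\mathbf m')\le C\,(X(\mathbf m)-X(\mathbf m'))$ for each stage. Hence $X$ decreases by a fixed factor, whatever the ordering.

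For a parallel stage, let $\boldsymbol\Delta$ minimize $G$ in (12), so that the step is $(1-\omega)\boldsymbol\Delta$. Put $H=-G(\boldsymbol\Delta)\ge\|\boldsymbol\Delta\|^2/(2L)$. Convexity of $G$ gives

$$F(\mathbf m+t\boldsymbol\Delta)-F(\mathbf m)\le-tH/2\qquad\text{for }0\le t\le\min\{1,1/(2L\|\mathbf B\|)\}.$$

If $\omega$ is close to one, $F$ stays at or below its initial value along the whole step, so capture is preserved. Evaluating (12) at $\mathbf x=\frac\kappa2(\mathbf m^*-\mathbf m)$, with $\mathbf B\succeq-\mathbf I$ and (26), gives $H\ge\kappa X/4$. Again $X$ decreases by a fixed factor.

Now take a finite grid $0=\theta_0<\dots<\theta_n=1$, with objectives $F_j$ and stationary points $\mathbf m_j^*$. By (20) and Proposition 2, its mesh can be chosen independently of $K$ so that, w.h.p.,

$$\|\mathbf m_{j+1}^*-\mathbf m_j^*\|\le r_0\sqrt K/4,\qquad\sup_{[-1,1]^K}|F_{j+1}-F_j|\le\kappa r_0^2K/32.$$

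The second bound uses the uniform continuity of $J_\theta$, which follows from (7).

Since $\sup f_0'<1$, the objective $F_0$ is strongly convex on the entire cube. Also $X_0(\mathbf 0)=O(K)$. The same contraction estimates show that a bounded number of stages gives $X_0\le\kappa r_0^2K/16$.

Suppose that $\mathbf m$ is captured for $F_j$ and satisfies $X_j\le\kappa r_0^2K/16$. Then it lies in the ball for $F_{j+1}$. Since $\mathbf m_{j+1}^*$ lies in the ball for $F_j$,

$$X_{j+1}(\mathbf m)\le F_j(\mathbf m)-F_j(\mathbf m_{j+1}^*)+\kappa r_0^2K/16\le\kappa r_0^2K/8.$$

Thus $\mathbf m$ is captured for $F_{j+1}$, and a bounded number of stages restores the smaller bound. Induction and contraction at the last setting prove (14).

### 5.6 Binary Spreading

The following universality theorem is used [30]; see also [31]. Consider a fixed number of multiplications by $\mathbf S$ or $\mathbf S^\top$, separated by uniformly Lipschitz maps applied row by row to earlier iterates and to sub-Gaussian side information independent of $\mathbf S$. The maps may depend on the row. Then empirical averages of pseudo-Lipschitz functions of the iterates have the same limits for binary and Gaussian entries. This covers (10) directly.

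A serial stage is the solution of

$$\mathbf m'=g\big(\hat{\mathbf y}-\mathbf B\mathbf m-\mathbf B_<(\mathbf m'-\mathbf m)\big).\tag{27}$$

By Lemma 1, there is a fixed $j_0$ with $L\sum_{j>j_0}\|\mathbf B_j\|\le1/2$. Within each of the $2^{j_0}$ groups of users, (27) is then a contraction. Solving the groups in turn shows that $\mathbf m'$ is Lipschitz in $(\hat{\mathbf y},\mathbf m)$, with a constant independent of $K$.

Replacing $\mathbf B_<$ by $\sum_{j\le i}\mathbf B_j$ amounts to perturbing $\hat{\mathbf y}$ by at most $2\sqrt K\sum_{j>i}\|\mathbf B_j\|$. Over a fixed number of stages, the resulting error divided by $\sqrt K$ tends to zero as $i\to\infty$, in both models. The modified iteration updates $2^i$ groups in turn, each in parallel, so the universality theorem applies to it.

For every fixed $t$, the binary and Gaussian models therefore have the same limits. Letting $t\to\infty$ and using (14) for the Gaussian model completes the proof of Theorem 5. ∎

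## 6 Asymptotic Optimality

### 6.1 Stability of the NMMSE Equilibrium

Let $W$ be an independent Brownian motion. For $\gamma>0$ and $h\ge0$, take

$$f(x)=\tanh(\gamma x),\qquad s=1/\gamma,\qquad b=(hd+W_h)/\gamma,\qquad\tau=\eta/\gamma.\tag{28}$$

Then $m=\mathsf E[d\mid d+p,b]$ is the NMMSE estimate at total SNR $\bar\gamma=\gamma+h$. Consequently,

$$\varphi=\gamma\mathcal E(\bar\gamma),\qquad v_1=v_{\bar\gamma}/\tau,\qquad\mathsf Eu^2=\mathcal E(\bar\gamma)=\tau\chi.$$

**Lemma 4.** *If $\varphi<\nu$, then (28) is an equilibrium, and (S1) implies (S2).*

*Proof.* First, $\mathsf Eq^2=\tau\chi-\varphi^2s=\tau c\chi^2$. By (16), $\mathsf E[\tilde u^2\mid\lambda]=\tau v_2$. Hence $\mathsf E\tilde u^2=\mathsf Eu^2$, which is equivalent to (17).

Use the basis $u$ and $z=p-u$. The variable $z=d+p-m$ is a function of the observations, while $u$ has conditional mean zero. Thus $\mathsf Euz=\mathsf E[v_1uz]=0$. On the spectral side, $\varphi\tilde z=c\chi\tilde u-\tilde q$, and

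$$\mathsf E[\tilde u\tilde z\mid\lambda]=0,\qquad\varphi^2\,\mathsf E[\tilde z^2\mid\lambda]=\tau c\chi^2(1-cv_2).$$

Both matrices $\Gamma_i$ are therefore diagonal in this basis.

Their entries in the direction $u$ are $\mathsf Ev_i^2/\chi$, so in this direction (S2) is exactly (S1). In the direction $z$, the entry of $\Gamma_2$ is

$$\frac{\chi-c\,\mathsf Ev_2^2}{1-c\chi}\le\chi.$$

Its inverse is already at least $1/\chi$, and $\Gamma_1^{-1}$ adds a positive term. ∎

*Proof of Theorem 1.* For $h=0$, condition (S1) reads $\varrho(\gamma)<1$. Let $\gamma$ increase from a value below $\min(1,\gamma_*)$ to $\gamma_*$. By Lemma 4 this is a stable path. It starts with $\sup f'<1$ and ends at $\tau=\sigma^2$, so Theorem 5 applies. ∎

### 6.2 The Area Argument

*Proof of Theorem 2.* Extend the preceding path by keeping $\tau=\sigma^2$ and increasing $\bar\gamma$ from $\gamma_*$. Put $\chi=\mathcal E(\bar\gamma)/\sigma^2$. This decreases from its initial value, so it determines $c>0$ and $\eta$ through (3). Put $\gamma=\eta/\sigma^2$ and $h=\bar\gamma-\gamma$. By (6),

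$$\frac{dh}{d\bar\gamma}=1-\frac{\mathsf Ev_{\bar\gamma}^2}{\mathcal E(\bar\gamma)^2}\Big(1-\frac{\chi^2}{\mathsf Ev_2^2}\Big).\tag{29}$$

This is positive exactly when (S1) holds.

The ratio $\mathsf Ev_2^2/\chi^2$ is nonincreasing in $c$, because $(\mathsf Ev_2^2)^2\le\mathsf Ev_2\,\mathsf Ev_2^3$. As long as $h\ge0$, one has $\varphi\le\bar\gamma\mathcal E(\bar\gamma)$, so $c$ is at least the value used to define $\varrho(\bar\gamma)$. Then (29) is at least $1-\varrho(\bar\gamma)>0$. Since $\gamma\le1/\sigma^2$, it follows that $h$ increases from zero to infinity through stable equilibria.

Let $I(\gamma)$ be the single-user mutual information in nats, so that $I'=\mathcal E/2$ [32]. Along the whole path, define

$$i=I(\bar\gamma)+\tfrac12\mathsf E\log[\chi(\lambda+c)].$$

With $\beta=1/\tau$ and $\mathcal E=\mathcal E(\bar\gamma)$, the argument of the logarithm equals $\mathcal E\cdot(\beta\lambda+1/\mathcal E-\gamma)$. Differentiation gives

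$$di=\tfrac12\tau\,\mathsf E[\lambda v_2]\,d\beta+\tfrac12\mathcal E(\bar\gamma)\,dh.\tag{30}$$

As $\bar\gamma\to0$ or $\bar\gamma\to\infty$, one has $c\to\infty$, and the logarithmic term vanishes. The integral of (30) is therefore $\log2$.

Now let $i_K(\beta,h)$ be the mutual information per user, given $\mathbf S$, when the channel noise variance is $1/\beta$ and each user also has the side observation $(h'd_k+W_{k,h'})_{h'\le h}$. Let $\hat{\mathbf d}$ be the conditional mean. The I-MMSE identity [32] gives

$$\partial_\beta i_K=\frac{\mathsf E\|\mathbf S(\mathbf d-\hat{\mathbf d})\|^2}{2K},\qquad\partial_hi_K=\frac{\mathsf E\|\mathbf d-\hat{\mathbf d}\|^2}{2K}.\tag{31}$$

Their integral along the same path is also $\log2$.

By (6) and (29), both $\beta$ and $h$ are nondecreasing along the path. At each point, the receiver can therefore run the canceller along the preceding part. The conditional mean is at least as accurate as this canceller. Theorem 5 shows that the upper limits of (31) are at most the corresponding coefficients in (30). Expectations converge because the estimates and $\mathsf E\|\mathbf R\|^2$ are bounded.

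The first integrand in (31) is bounded, and the second is at most $e^{-h/2}$. By dominated convergence, the positive part of their excess over (30) has vanishing integral. The total integrals are equal, so the integrands converge in $L^1$.

The MMSE is nonincreasing in $h$. Averaging it over $[0,\delta]$, and then letting $\delta\to0$, gives at $h=0$ and $\beta=1/\sigma^2$

$$\liminf_{K\to\infty}\mathsf E\|\mathbf d-\hat{\mathbf d}\|^2/K\ge\mathcal E(\gamma_*).$$

The canceller attains this value as $t\to\infty$. Since

$$\mathsf E\|\mathbf m^t-\hat{\mathbf d}\|^2=\mathsf E\|\mathbf m^t-\mathbf d\|^2-\mathsf E\|\hat{\mathbf d}-\mathbf d\|^2,$$

the first claim follows from (14). The optimal BER is the average over $k$ of $\mathsf E(1-|\hat d_k|)/2$. It therefore tends to

$$\tfrac12\mathsf E\big(1-|\tanh(\gamma_*+\sqrt{\gamma_*}Z)|\big)=\mathsf Q(\sqrt{\gamma_*}).\qquad∎$$

## 7 High System Loads

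When the path (28) has a turning point, other nonlinearities can be used to go around it.

*Proof of Theorem 3.* Take $b=0$ and, for $\zeta\in[0,1]$,

$$f=\zeta f_{\rm c}+(1-\zeta)f_{\rm b},\qquad f_{\rm c}(x)=\frac1{2\ell}\log\frac{\cosh\ell(x+1)}{\cosh\ell(x-1)},\qquad f_{\rm b}(x)=\tanh(x/s).$$

These functions are admissible. The function $f_{\rm c}$ has $\sup f_{\rm c}'<1$, and tends to the clipping function as $\ell\to\infty$. Let $(s,\zeta)$ follow the segments

$$(s_1,1)\to(s_1,\tfrac12)\to(s_2,\tfrac12)\to(s_2,0),$$

after which $s$ decreases with $\zeta=0$. The constant $s_1$ is small and absolute. The constant $s_2<s_1$ is small depending on the spectrum, and $\ell$ is chosen last.

*Existence of the equilibria.* By symmetry, take $d=1$. Put $a=2/\sqrt s$ and $Z_-=\max(-Z,0)$. For exact clipping, $u=-\sqrt s\min(Z_-,a)$, and

$$\mathsf Ef'=\tfrac12-\mathsf Q(a),\qquad\mathsf Eu^2/s=\mathsf Ef'-a\Big(\frac{e^{-a^2/2}}{\sqrt{2\pi}}-a\mathsf Q(a)\Big)<\mathsf Ef'.$$

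Choose $\ell$ so large that, throughout $s\in[s_2,s_1]$, the function $f_{\rm c}$ satisfies $\mathsf Eu^2\le s\mathsf Ef'$ and $\mathsf Ef'\le\frac12-\frac12\mathsf Q(a)$. Require also that its $f'$ and $u/\sqrt s$ be within $s$ of their clipping counterparts in $L^4$.

For $f_{\rm b}$, one has $\mathsf Eu^2=s\mathsf Ef'$. By (4), its $f'$ and $u$ are exponentially small in $1/s$, in $L^4$. For small $s_1$, convexity now gives, along the whole path,

$$\mathsf Eu^2\le s\varphi,\qquad\varphi\le\tfrac12-\epsilon_0<\nu,\qquad\epsilon_0:=\min\{\tfrac18,\tfrac12\mathsf Q(2/\sqrt{s_1})\}.$$

Hence $\mathsf Eq^2\le s\varphi(1-\varphi)$. The variable $\lambda/(\lambda+c)$ lies in $[0,1)$ and has mean $\varphi$, so $\mathsf Ev_2^2/\chi^2-1<\varphi/(1-\varphi)$. Equation (17) therefore defines a positive, continuous $\tau$.

*Stability for $\zeta\ge s^3$.* As $s\to0$, the pair $(p/\sqrt s,\,u/(\zeta\sqrt s))$ tends to $(Z,-Z_-)$ in $L^4$, uniformly in this range of $\zeta$. Thus $\mathsf Ex^4\le C(\mathsf Ex^2)^2$ on the span of $p$ and $u$. Cauchy–Schwarz gives $\mathsf E[f_{\rm b}'x^2]<\mathsf Ex^2$ for nonzero $x$ in this span. The same inequality holds for $f_{\rm c}'<1$. Hence $\Gamma_1^{-1}\succ\eta I$. Since $\Gamma_2^{-1}\succeq cI$, condition (S2) follows.

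For small $s$, one has $\mathsf E(f_{\rm c}'-f_{\rm b}')^2\ge1/4$ and $\mathsf E(f_{\rm b}')^2\le\zeta/4$. Therefore

$$\mathsf E(f')^2=\zeta\mathsf E(f_{\rm c}')^2+(1-\zeta)\big[\mathsf E(f_{\rm b}')^2-\zeta\mathsf E(f_{\rm c}'-f_{\rm b}')^2\big]<\varphi.$$

Thus $\mathsf Ev_1^2<\chi/\eta$. Together with $\mathsf Ev_2^2\le\chi/c$, this gives (S1). The smallness of $s$ required so far does not depend on the spectrum, and it fixes $s_1$.

*Stability for $\zeta\le s^3$.* Here $s\le s_2$ and $\varphi\le s^3$. With constants depending on the spectrum, (3) gives

$$c\varphi=1+O(\varphi),\qquad\eta=1-O(\varphi),\qquad v_2/\chi=1+O(\varphi).$$

Hence $\vartheta=O(\mathsf E(f')^2)<1$, which is (S1).

By (16) and $\mathsf Eq^2\le s\varphi$,

$$\tilde p/\sqrt s=\sqrt\lambda\,\xi/\sqrt\tau+O(\sqrt\varphi)\quad\text{in }L^2.$$

Expand $v_2=1/c-\lambda/c^2+O(c^{-3})$. In the normalized basis $\tilde p,\tilde q$, this gives

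$$\Gamma_2^{-1}=cI+\operatorname{diag}(\mathsf E\lambda^2,1)+O(\sqrt\varphi)\succeq\big(1/\chi-O(s^{3/2})\big)I.$$

Since $f'\le1/s$, also $\Gamma_1^{-1}\succeq\eta sI$. Condition (S2) follows when $s_2$ is small.

*The end point.* Let $\sigma^2$ be below the minimum of $\tau$ on the first three segments. On the last segment, the equilibrium is (28) with $h=0$, and $\tau=\eta s\to0$. Stop when $\tau$ first equals $\sigma^2$, and apply Theorem 5. At this point $\gamma=1/s$ solves the replica equation, and

$$1/\sigma^2-\gamma=O(\gamma^2\mathcal E(\gamma))\to0\quad\text{as }\sigma\to0.$$

This gives $\mathsf Q(\sqrt\gamma)/\mathsf Q(1/\sigma)\to1$. ∎

*Proof of Theorem 4.* The arguments of Sections 6 and 7 use the canceller only through Theorem 5. Its limits hold for $\mathbf m^t$ in the binary model, and (31) holds for any spreading matrix. The same proofs apply, with $t\to\infty$ after $K\to\infty$. ∎

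## 8 Conclusions

Soft cancellation of the form studied in [1] can compute the NMMSE estimate in large systems, once the nonlinearity is changed to (11) and the noise level is annealed. The serial iteration converges on every finite system with unit-energy signatures. On transition-free orthogonally invariant channels it is asymptotically optimal at every SNR and in any update order. Any fixed accuracy is reached in a number of stages that does not grow with $K$.

The results have several limits. They do not cover the whole region in which message passing succeeds, since turning points are avoided only at high SNR. The margin above load two is positive but very small. For binary spreading, performance is controlled only for a number of stages fixed before $K$ grows. Nothing is proved about the performance of (11) without annealing, or about the convergence of the original rule (1).
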